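\documentclass[conference]{IEEEtran}

\usepackage{amssymb, amsmath}
\usepackage{amsthm}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{claim}{Claim}

\newcommand{\ind}{\mathbf{1}}

\begin{document}

\title{Stochastic Service Curve of a Single Node: A Counterexample, and a Short Proof for Independent NBU Packet Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A work-conserving node of constant capacity $C$ serves a flow of packets in first in first out (FIFO) order. The main theorem of a 2013 paper by Jiang states that the node provides the stochastic service curve $C\cdot t$, with the tail of the packet length distribution as bounding function. This theorem cannot be proved at full strength, because it is false: two packets with fixed arrival times and i.i.d.\ lengths violate it. We give a short proof of the same conclusion under two added assumptions. Each length is independent of the time at which its transmission starts, and its distribution is new better than used (NBU). Neither assumption can be dropped. For i.i.d.\ lengths independent of the arrival times, the conclusion holds for all arrival sequences if and only if the length distribution is NBU. The proof consists of one sample path identity and one estimate. With matching independence assumptions, it also gives service curves under cross traffic.
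\end{abstract}

\section{Introduction}\label{sec-1}

Network calculus describes a server by a service curve, which bounds the output from below in terms of the input \cite{Chang00}\cite{NetCal}. In stochastic network calculus, the output may fall short of this bound, and a bounding function limits the probability of a given shortfall \cite{SNetCal}. A link of constant capacity $C$ meets the curve $C\cdot t$ exactly for fluid traffic. For packet traffic it falls short, since a packet counts as served only after its last bit is sent.

How large is the shortfall? Theorem 1 of Jiang \cite{Jiang13} asserts that its complementary cumulative distribution function (CCDF) is at most that of the packet length. The argument introduces a virtual time function, derives a sample path inequality in a long appendix, and then takes probabilities. The inequality is correct. The last step is not, and the theorem is false as stated. We therefore do not prove it at full strength. We ask instead when its conclusion is true, and how simply that can be shown.

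The results are the following. (i) The theorem fails for a flow of two packets with fixed arrival times and i.i.d.\ lengths. (ii) Its conclusion holds if each length is independent of the start time of its transmission and has a new better than used (NBU) distribution. The whole proof is Lemma~\ref{lm-id} and the display (\ref{eq-key}). It uses no virtual time function, stationarity or limit theorem. (iii) For i.i.d.\ lengths independent of the arrival times, NBU is also necessary if the conclusion is to hold for all arrival sequences. In that setting, for any length distribution with finite mean, we find the best bounding function valid for all arrival sequences, up to constant factors that depend on the distribution. (iv) For NBU lengths and with matching independence assumptions, the same estimate gives the cross traffic service curves of \cite[Theorem 4]{Jiang13}.

Both ingredients of the proof have precedents. Liebeherr, Burchard and Ciucu \cite{LBC12} expressed the shortfall through the part of the current packet that has been sent. The estimate adapts a classical bound on the residual life of an NBU renewal process \cite{MP72}\cite{BP75}.

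Sections \ref{sec-2} and \ref{sec-3} give the model and the statement under study. Sec.~\ref{sec-4} contains the counterexamples. Sec.~\ref{sec-5} treats a single flow and Sec.~\ref{sec-6} adds cross traffic. Examples, related work and conclusions follow in Sections \ref{sec-7}--\ref{sec-9}. The appendix proves the sample path inequality of \cite{Jiang13} in a few lines, with no distributional assumption.

\section{The System Model and Notation}\label{sec-2}

The node has capacity $C>0$ and an unlimited buffer, and is empty at time $0$. It sends one packet at a time without interruption, and is never idle while a packet waits. A flow has either a fixed finite number of packets, or infinitely many with arrival times tending to infinity.

Packet $i$ of the \emph{traversing flow} has arrival time $a_i$ and length $l_i>0$, where $0<a_1\le a_2\le\cdots$. These packets are served in FIFO order. The transmission of packet $i$ starts at $b_i$ and ends at
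\[
d_i=b_i+l_i/C .
\]
The intervals $[b_i,d_i)$ are thus disjoint. Except in Sec.~\ref{sec-6} there is no other flow, so $b_i=\max\{a_i,d_{i-1}\}$ with $d_0=0$. We write
\[
\bar F_i(x)=P\{l_i>x\},\qquad L_i=l_1+\dots+l_i,\qquad L_0=0 .
\]
The cumulative arrivals and departures count whole packets:
\[
A(t)=\sum_i l_i\ind\{a_i\le t\},\qquad A^*(t)=\sum_i l_i\ind\{d_i\le t\}.
\]
The part of the current packet that has already been sent is
\[
X(t)=\begin{cases} C(t-b_i) & \text{if } b_i\le t<d_i \text{ for some } i,\\ 0 & \text{otherwise.}\end{cases}
\]
A \emph{busy period} is a maximal interval during which the node transmits. The left limit of $A$ at $u$ is $A(u-)$. The min-plus convolution is
\[
f\otimes g(t)=\inf_{0\le s\le t}\{f(s)+g(t-s)\}.
\]

Time is declared discrete in \cite{Jiang13}, while the appendix there takes this infimum over real $s$. We use real time, and check that the main counterexample and the main theorem also hold in slotted time.

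\section{Stochastic Network Calculus Basics}\label{sec-3}

\subsection{Models}

The first two definitions are those used in \cite{SNetCal}\cite{Jiang13}. Curves are non-negative and non-decreasing. Bounding functions are non-negative and non-increasing.

\begin{definition}
A flow with arrivals $A$ has the virtual backlog centric (v.b.c) stochastic arrival curve $\alpha$ with bounding function $\bar F$ if, for all $t,x\ge0$,
\[
P\{A(t)-A\otimes\alpha(t)>x\}\le\bar F(x).
\]
\end{definition}

\begin{definition}
The node provides the stochastic service curve (SSC) $\beta$ with bounding function $\bar G$ if, for all $t,x\ge0$,
\[
P\{A\otimes\beta(t)-A^*(t)>x\}\le\bar G(x).
\]
\end{definition}

For $\beta(t)=C\cdot t$, we denote the shortfall by
\[
\Delta(t)=A\otimes\beta(t)-A^*(t).
\]
The third definition comes from reliability theory \cite{MP72}\cite{BP75}.

\begin{definition}
A CCDF $\bar F$ is \emph{new better than used} (NBU) if
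\[
\bar F(x+y)\le\bar F(x)\bar F(y)\qquad\text{for all } x,y\ge0 .
\]
\end{definition}

In words, what remains of a partly sent packet is stochastically no longer than a new packet.

\subsection{The Statement Under Study}

\begin{claim}[Theorem 1 of \cite{Jiang13}]
Let the node serve a single flow. If every $\bar F_i$ equals $\bar F^l$, or more generally is at most $\bar F^l$, then the node provides the SSC $C\cdot t$ with bounding function $\bar F^l$. That is,
\begin{equation}\label{eq-goal}
P\{\Delta(t)>x\}\le\bar F^l(x)\qquad\text{for all } t,x\ge0 .
\end{equation}
\end{claim}

\section{The Difficulties}\label{sec-4}

\subsection{A Counterexample}

\begin{proposition}\label{pr-ce}
The Claim is false, in real time and in slotted time, even for fixed arrival times and bounded i.i.d.\ lengths.
\end{proposition}

\begin{proof}
Let $C=1$, $a_1=1$ and $a_2=2$. Let $l_1,l_2$ be independent, each equal to $1$ or $4$ with probability $1/2$. Then $A(s)$ equals $0$ on $[0,1)$, $l_1$ on $[1,2)$ and $l_1+l_2$ on $[2,4]$. Hence
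\[
A\otimes\beta(4)=\min\{3,\ l_1+2,\ l_1+l_2\}.
\]
If $s$ is restricted to integers, the value is $\min\{4,\,l_1+3,\,l_1+l_2\}$. Table~\ref{tb1} lists the four equally likely outcomes. Under either convention,
\[
P\{\Delta(4)>1\}=\tfrac34>\tfrac12=\bar F^l(1).\qedhere
\]
\end{proof}

\begin{table}[htb]
\centering
\caption{The four outcomes at $t=4$}
\label{tb1}
\begin{tabular}{|l|c|c|c|c|}
\hline
$(l_1,l_2)$ & $(1,1)$ & $(1,4)$ & $(4,1)$ & $(4,4)$\\ \hline\hline
$(d_1,d_2)$ & $(2,3)$ & $(2,6)$ & $(5,6)$ & $(5,9)$\\ \hline
$A^*(4)$ & 2 & 1 & 0 & 0\\ \hline
$\Delta(4)$, real time & 0 & 2 & 3 & 3\\ \hline
$\Delta(4)$, slotted time & 0 & 3 & 4 & 4\\ \hline
\end{tabular}
\end{table}

Further packets at times $10,20,\dots$ make the flow infinite and stable without changing the table.

The error in \cite{Jiang13} lies between its equations (20) and (21). The first says, correctly, that $\Delta(t)\le l_{i(t)}$ with $i(t)=\min\{k:d_k\ge t\}$. The second treats $l_{i(t)}$ as if its CCDF were at most $\bar F^l$. But $i(t)$ depends on the lengths, and a long packet is more likely than a short one to be in transmission at time $t$. This is the inspection paradox \cite{Feller71}.

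\subsection{Difficulty with Dependence}

In Proposition~\ref{pr-ce}, the cause is the shape of the length distribution. If arrival times may depend on lengths, no choice of shape gives a nontrivial bound.

\begin{proposition}\label{pr-dep}
Let $\bar F^l$ be any length CCDF and let $x\ge0$ satisfy $\bar F^l(x)>0$. For i.i.d.\ lengths with this CCDF, and arrival times allowed to depend on them, $P\{\Delta(t)>x\}$ can be arbitrarily close to $1$.
\end{proposition}

\begin{proof}
Choose the time unit so that $C=1$. By right-continuity, there is $z>x$ with $\bar F^l(z)>0$. Take $n$ packets. Let the first packet longer than $z$, and all later ones, arrive at $u=1+nz$. Let the others arrive at time $1$; they have all left by $u$.

Suppose that some packet is longer than $z$. The first such packet starts at $u$ and is unfinished at $t=u+z$, so $X(t)=z$. By Lemma~\ref{lm-id} below, $\Delta(t)=z>x$. This happens with probability $1-(1-\bar F^l(z))^n$, which tends to $1$.
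\end{proof}

\section{Stochastic Service Curve: The Single Flow Case}\label{sec-5}

\subsection{The Short Proof}

We first compute the shortfall exactly. The identity says that the node is a fluid server followed by a packetizer, which is well known \cite{Chang00}\cite{NetCal}\cite{LBC12}.

\begin{lemma}\label{lm-id}
On every sample path, $\Delta(t)=X(t)$ for all $t\ge0$.
\end{lemma}

\begin{proof}
The number of bits sent by time $t$ is $W(t)=A^*(t)+X(t)$. Since $W\le A$ and $W$ grows at rate at most $C$,
\[
W(t)\le A(s)+C(t-s)\qquad\text{for } 0\le s\le t.
\]
If the node is idle at $t$, equality holds at $s=t$. Otherwise, let $u>0$ be the start of the busy period containing $t$. Then $W(t)=A(u-)+C(t-u)$, and equality is approached as $s\uparrow u$. So $A\otimes\beta=W$.
\end{proof}

\begin{theorem}\label{th-main}
Let the node serve a single flow. Suppose that, for every $i$, the length $l_i$ is independent of the start time $b_i$, and $\bar F_i$ is NBU and at most $\bar F^l$. Then the node provides the SSC $C\cdot t$ with bounding function $\bar F^l$.
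\end{theorem}

\begin{proof}
Fix $t,x\ge0$ and put $s=t-x/C$. If $X(t)>x$, then one packet is in transmission at both $s$ and $t$. Conditioning on $b_i$ in each term gives
\begin{align}
P\{X(t)>x\}
&\le\sum_i P\{b_i\le s,\ d_i>t\}\nonumber\\
&=\sum_i E\big[\ind\{b_i\le s\}\,\bar F_i\big(x+C(s-b_i)\big)\big]\nonumber\\
&\le\bar F^l(x)\sum_i E\big[\ind\{b_i\le s\}\,\bar F_i\big(C(s-b_i)\big)\big]\nonumber\\
&=\bar F^l(x)\sum_i P\{b_i\le s<d_i\}.\label{eq-key}
\end{align}
The last sum is at most $1$, because the intervals $[b_i,d_i)$ are disjoint. Lemma~\ref{lm-id} now gives (\ref{eq-goal}).
\end{proof}

The time $b_i$ is a function of $a_1,\dots,a_i$ and $l_1,\dots,l_{i-1}$. So the independence assumption holds whenever the lengths are mutually independent and their sequence is independent of the arrival sequence. The arrival sequence is otherwise arbitrary, and the queue need not be stable.

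{\bf Remark (slotted time):} Let $t$, all $a_i$ and all $l_i/C$ be integers, and take the infimum over integers. Since $A$ is constant between integers, the slotted convolution at $t$ equals the real one at $t+1$, which is $W(t+1)$. The shortfall is therefore $C(t+1-b_i)$ if $b_i\le t<d_i$, and $0$ if the node is idle. It exceeds $x$ only if $b_i\le s$ and $d_i>t$ for some $i$, where now $s=t-\lfloor x/C\rfloor$. As $\bar F_i$ is constant between multiples of $C$, every step of (\ref{eq-key}) holds for this shortfall and this $s$. So Theorem~\ref{th-main} remains true.

\subsection{Necessity of the Assumptions}

Proposition~\ref{pr-dep}, applied to exponential lengths, shows that the independence assumption cannot be dropped. For i.i.d.\ lengths, the NBU assumption cannot even be weakened.

\begin{theorem}\label{th-iff}
Let $\bar F^l$ be a length CCDF. Consider single flows whose lengths are i.i.d.\ with CCDF $\bar F^l$ and independent of the arrival sequence. Then (\ref{eq-goal}) holds for all such flows if and only if $\bar F^l$ is NBU.
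\end{theorem}

\begin{proof}
Sufficiency follows from Theorem~\ref{th-main}. For necessity, fix $x,y\ge0$ and $\epsilon>0$, and let
\[
a_1=1,\qquad a_2=1+\frac yC,\qquad t=1+\frac{x+y+\epsilon}{C}.
\]
If $l_1>x+y+\epsilon$, then $X(t)=x+y+\epsilon$. If $l_1\le y$ and $l_2>x+\epsilon$, then $b_2=a_2$ and $X(t)=x+\epsilon$. These events are disjoint, so Lemma~\ref{lm-id} and (\ref{eq-goal}) give
\[
\bar F^l(x+y+\epsilon)+\big(1-\bar F^l(y)\big)\bar F^l(x+\epsilon)\le\bar F^l(x).
\]
Letting $\epsilon\downarrow0$ yields $\bar F^l(x+y)\le\bar F^l(x)\bar F^l(y)$.
\end{proof}

\subsection{Other Length Distributions}

The next result is not needed for the theorems above. It shows what takes the place of $\bar F^l$ outside the NBU class.

\begin{theorem}\label{th-gen}
Let the node serve a single flow whose lengths are i.i.d.\ with CCDF $\bar F^l$ and mean $m<\infty$, and independent of the arrival sequence. Put $I(x)=\int_x^\infty\bar F^l(y)\,dy$.

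(i) For all $t,x\ge0$ and every $h>0$ with $\bar F^l(h)>0$,
\[
P\{\Delta(t)>x\}\le\frac{\bar F^l(x)+I(x)/h}{\bar F^l(h)} .
\]

(ii) If $a_n/n\to1/\lambda$ almost surely, for a constant $\lambda$ with $0<\lambda m\le C$, then for all $x\ge0$,
\[
\limsup_{t\to\infty}P\{\Delta(t)>x\}\ge\frac{\lambda}{C}\,I(x).
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lm-id}, we may work with $X(t)$.

(i) For $k=0,1,\dots$, let $s_k=t-(x+kh)/C$ and $J_k=(s_{k+1},s_k]$. A packet longer than $h$ that starts in $J_k$ is in transmission at $s_k$. As $l_i$ is independent of $b_i$,
\[
\bar F^l(h)\sum_iP\{b_i\in J_k\}\le\sum_iP\{b_i\le s_k<d_i\}\le1 .
\]
If $X(t)>x$, then $b_i\in J_k$ and $l_i>x+kh$ for some $i$ and $k$. Hence
\[
P\{X(t)>x\}\le\frac{1}{\bar F^l(h)}\sum_{k\ge0}\bar F^l(x+kh).
\]
By monotonicity, $\sum_{k\ge1}\bar F^l(x+kh)\le I(x)/h$.

(ii) Almost surely, $a_j=j/\lambda+o(n)$ and $L_j=jm+o(n)$, uniformly in $j\le n$. Iterating the recursion for $d_n$ and using $m/C\le1/\lambda$, we get
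\[
d_n=\max_{1\le j\le n}\Big\{a_j+\frac{L_n-L_{j-1}}{C}\Big\}=\frac n\lambda+o(n).
\]
Fix $0<\lambda'<\lambda$ and put $T_n=n/\lambda'$, so that $d_n\le T_n$ eventually. While packet $i$ is sent, $X$ exceeds $x$ for a time $(l_i-x)^+/C$, whose mean is $I(x)/C$. By the strong law of large numbers, almost surely
\[
\liminf_{n\to\infty}\frac1{T_n}\int_0^{T_n}\ind\{X(t)>x\}\,dt\ge\frac{\lambda'}{C}I(x).
\]
By Fatou's lemma, the averages of $P\{X(t)>x\}$ over $[0,T_n]$ obey the same bound. Now let $\lambda'\uparrow\lambda$.
\end{proof}

For a single packet, $\sup_tP\{\Delta(t)>x\}=\bar F^l(x)$. Together with (ii) for $a_n=nm/C$, this shows that a bounding function valid for all arrival sequences is at least $\max\{\bar F^l(x),I(x)/m\}$. So (i) is optimal up to a factor that does not depend on $x$.

\section{Stochastic Service Curves: The Case with Cross Traffic}\label{sec-6}

The node now also serves a \emph{crossing flow} with cumulative arrivals $A^c$, where $A^c(0)=0$. The symbols $A,A^*,b_i,d_i$ and $X$ still refer to the traversing flow. For $0\le r^c<C$, put
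\[
Q(t)=\sup_{0\le s\le t}\{A^c(t)-A^c(s)-r^c(t-s)\}\ \ge 0 .
\]
Theorem 4 of \cite{Jiang13} reduces to the Claim when the crossing flow is empty, so it too needs added assumptions.

\begin{lemma}\label{lm-cross}
Let $\beta(t)=(C-r^c)\,t$. On every sample path,
\[
A\otimes\beta(t)-A^*(t)\le X(t)+Q(t).
\]
\end{lemma}

\begin{proof}
If the node is idle at $t$, the left side is at most $A(t)-A^*(t)=0$. Otherwise, let $u$ be the start of the busy period containing $t$. The node sends $C(t-u)$ bits in $[u,t]$. Of these, $A^*(t)+X(t)-A(u-)$ belong to the traversing flow. The rest number at most $A^c(t)-A^c(u-)\le r^c(t-u)+Q(t)$. Therefore
\begin{align*}
A\otimes\beta(t)&\le A(u-)+(C-r^c)(t-u)\\
&\le A^*(t)+X(t)+Q(t).\qedhere
\end{align*}
\end{proof}

\begin{theorem}\label{th-cross}
Let the crossing flow have the v.b.c stochastic arrival curve $r^c\cdot t$, $0\le r^c<C$, with bounding function $\bar F^c$. Let every $\bar F_i$ be NBU and at most $\bar F^l$.

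(i) If each $l_i$ is independent of $b_i$, then the node provides to the traversing flow the SSC $(C-r^c)\,t$ with bounding function $\bar F^c\otimes\bar F^l$.

(ii) Suppose that each $l_i$ is independent of the pair $(b_i,A^c)$, and that $F^c=1-\bar F^c$ and $F^l=1-\bar F^l$ are distribution functions on $[0,\infty)$. Then $1-F^c*F^l$ is also a bounding function, where $*$ is convolution of distributions.
\end{theorem}

\begin{proof}
By assumption, $P\{Q(t)>y\}\le\bar F^c(y)$. The estimate (\ref{eq-key}) did not use the single flow formula for $b_i$, so it still gives $P\{X(t)>y\}\le\bar F^l(y)$. For $0\le y\le x$, it follows that
\[
P\{X(t)+Q(t)>x\}\le\bar F^c(y)+\bar F^l(x-y).
\]
With Lemma~\ref{lm-cross}, this proves (i).

For (ii), set $\bar F^l=1$ on $(-\infty,0)$ and condition on the process $A^c$. Then $Q(t)$ is fixed, while $l_i$ keeps its distribution and stays independent of $b_i$. Applying (\ref{eq-key}) conditionally gives
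\begin{align*}
P\{X(t)+Q(t)>x\}&\le E\big[\bar F^l(x-Q(t))\big]\\
&\le\int_{[0,\infty)}\bar F^l(x-q)\,dF^c(q)\\
&=1-F^c*F^l(x).
\end{align*}
The second inequality holds because $\bar F^l(x-q)$ is non-decreasing in $q$ and the CCDF of $Q(t)$ is at most $\bar F^c$.
\end{proof}

Both independence assumptions hold under FIFO or non-preemptive static priority scheduling, provided that each $l_i$ is independent of all the other arrival times and lengths of the two flows, taken jointly and including $a_i$. Indeed, $b_i$ is then a function of those data. The assumptions may fail if the scheduler reads $l_i$ before starting packet $i$.

\section{Examples}\label{sec-7}

In this section there is a single flow, with i.i.d.\ lengths independent of the arrival sequence.

\subsection{Exponential Lengths}
The CCDF $e^{-\mu x}$ is NBU. So $P\{\Delta(t)>x\}\le e^{-\mu x}$ at every time, whether or not the arrivals are Poisson. In particular, the Claim's conclusion is true for the $M/M/1$ example of \cite{Jiang13}. Constant, uniform, Erlang and geometric lengths are NBU as well.

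\subsection{Two Packet Sizes}
Let the length be $\ell_2$ with probability $p\in(0,1)$, and $\ell_1<\ell_2$ otherwise. If $\ell_2>2\ell_1$, then $\bar F^l(2\ell_1)=p>p^2=\bar F^l(\ell_1)^2$. By Theorem~\ref{th-iff}, (\ref{eq-goal}) fails for some arrival sequence. This covers every such mixture of 64-byte and 1500-byte packets.

\subsection{Pareto Lengths}
Let $\bar F^l(x)=(1+x)^{-3}$, so that $I(x)=\frac12(1+x)\bar F^l(x)$. Take Poisson arrivals at any load in $(0,1)$. By Theorem~\ref{th-gen}(ii), no constant multiple of $\bar F^l$ is a bounding function for $C\cdot t$. The failure of the Claim thus persists at light load and at large times.

\section{Discussion and Related Work}\label{sec-8}

The question, the model and the form of the bounds in Theorems \ref{th-main} and \ref{th-cross} are Jiang's \cite{Jiang13}. The argument there bounds the shortfall by the whole length of the current packet. That length is biased upward even in the exponential case, so the NBU assumption alone would not repair that argument. We keep only the part already sent, which is both exact and easier to derive. Lemma~\ref{lm-cross} is the usual busy period argument for leftover service, also used in \cite[Lemma 4]{Jiang13}. We apply it at the fixed time $t$, where the arrival curve is assumed to hold, rather than at a random departure time.

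The closest earlier treatment is \cite{LBC12}. It writes the departures in terms of $X(t)$, views $X(t)$ as the age of a renewal process with a randomized start, and obtains a bounding function from the integrated tail of the length distribution; see also \cite{BLC11}. Theorem~\ref{th-gen}(ii) is the corresponding time-average calculation, and shows that the integrated tail cannot in general be replaced by $\bar F^l$. Theorem~\ref{th-gen}(i) needs no randomized start. It uses the standard way of bounding the expected number of renewals in a window.

For a renewal process with NBU lifetimes, it is classical that the residual life at a fixed time is stochastically no larger than a new lifetime \cite{MP72}\cite{BP75}. Display (\ref{eq-key}) applies this idea at time $t-x/C$, to intervals that may be separated by idle time or by other traffic. We are not aware of an earlier counterexample to the Claim, or of an earlier statement of Theorem~\ref{th-iff}.

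We do not prove the per-packet delay bounds of \cite{Jiang13}, and its Theorem 2 also fails as stated. That theorem bounds the probability that a packet's delay exceeds $\tau$ by $\bar F^f(C\tau)$, where $\bar F^f$ is the bounding function of a v.b.c arrival curve of rate at most $C$. Take $C=1$ and one packet of length $2$, whose arrival time is uniform on $\{1,\dots,n\}$ with $n>2$. For $\alpha(t)=t$, we have $A(t)>A\otimes\alpha(t)$ only if $a_1\le t<a_1+2$. So $\bar F^f\equiv2/n$ is admissible, yet the delay exceeds $1$ surely. Here a bound for fixed times has been used at a random time.

\section{Conclusion}\label{sec-9}

The packet length CCDF is not in general a bounding function for the service curve $C\cdot t$. It is one when the lengths are NBU and independent of their start times, and the proof rests on the fact that only one packet is in transmission at time $t-x/C$. For i.i.d.\ lengths independent of the arrival times, NBU is exactly the condition under which this holds for all arrival sequences.

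\begin{thebibliography}{9}

\bibitem{BP75}
R.~E. Barlow and F.~Proschan.
\newblock {\em Statistical Theory of Reliability and Life Testing}.
\newblock Holt, Rinehart and Winston, 1975.

\bibitem{BLC11}
A.~Burchard, J.~Liebeherr, and F.~Ciucu.
\newblock On superlinear scaling of network delays.
\newblock {\em IEEE/ACM Trans. Networking}, 19(4):1043--1056, 2011.

\bibitem{Chang00}
C.-S. Chang.
\newblock {\em Performance Guarantees in Communication Networks}.
\newblock Springer-Verlag, 2000.

\bibitem{Feller71}
W.~Feller.
\newblock {\em An Introduction to Probability Theory and Its Applications}, volume~II.
\newblock Wiley, second edition, 1971.

\bibitem{Jiang13}
Y.~Jiang.
\newblock Stochastic service curve and delay bound analysis: A single node case.
\newblock arXiv:1303.3026, 2013.

\bibitem{SNetCal}
Y.~Jiang and Y.~Liu.
\newblock {\em Stochastic Network Calculus}.
\newblock Springer-Verlag, 2008.

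\bibitem{NetCal}
J.-Y. {Le Boudec} and P.~Thiran.
\newblock {\em Network Calculus: A Theory of Deterministic Queueing Systems for the Internet}.
\newblock Springer-Verlag, 2001.

\bibitem{LBC12}
J.~Liebeherr, A.~Burchard, and F.~Ciucu.
\newblock Delay bounds in communication networks with heavy-tailed and self-similar traffic.
\newblock {\em IEEE Trans. Information Theory}, 58(2):1010--1024, 2012.
\newblock See Sec.~III of the preprint, arXiv:0911.3856.

\bibitem{MP72}
A.~W. Marshall and F.~Proschan.
\newblock Classes of distributions applicable in replacement with renewal theory implications.
\newblock In {\em Proc. Sixth Berkeley Symposium on Mathematical Statistics and Probability}, volume~1, 1972.

\end{thebibliography}

\section*{Appendix: A Short Proof of the Sample Path Inequality}

Lemma 1 of \cite{Jiang13} is not used above. It is true, and it holds for any FIFO system with $d_k\ge a_k$, whether or not the rate is constant. For $R>0$, its virtual time function is
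\[
V_i(R)=\max_{1\le j\le i}\Big\{a_j+\frac{L_i-L_{j-1}}{R}\Big\}.
\]

\begin{lemma}
Let $t>0$, $\beta(t)=R\cdot t$, and let $i$ be the first index with $d_i\ge t$. Then
\[
A\otimes\beta(t)-A^*(t)\le R\,[d_i-V_i(R)]+l_i .
\]
\end{lemma}

\begin{proof}
Let $j$ attain the maximum, and let $s\uparrow\min\{a_j,t\}$ in the convolution. Then $A(s)\le L_{j-1}$. Also, $t-s$ tends to $(t-a_j)^+$, which is at most $d_i-a_j$ because $d_i\ge t$ and $d_i\ge a_i\ge a_j$. Since $A^*(t)\ge L_{i-1}$,
\begin{align*}
A\otimes\beta(t)-A^*(t)&\le L_{j-1}+R(d_i-a_j)-L_{i-1}\\
&=R\,[d_i-V_i(R)]+l_i .\qedhere
\end{align*}
\end{proof}

\end{document}
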